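# A Gap Theorem for Identification in Ordered Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the means of $n$ bandit arms to a fixed accuracy takes $\Theta(n\log n)$ samples, because of a union bound over the arms. Cheu, Sundaram and Ullman showed that the skyline of an ordered set of arms can be identified without this logarithm. We determine when the union bound is necessary for *every* problem on ordered arms whose answer names a bounded number of arms and can be checked by a finite automaton. Each such problem either needs $\Omega(n\log n)$ samples or can be solved with
$$O(n\log\log n)$$
samples, and it is decidable which case holds. The gap cannot be widened: for every $j$, some problem in the class has sample complexity $\Theta(n\log^{(j)}n)$, where $\log^{(j)}$ is the $j$-fold logarithm. We also show that every problem with a first-order specification needs only $O(n)$ samples, and that problems with unique answers have no complexity strictly between $n$ and $n\log n$.

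## 1 Introduction

In a bandit identification problem we sample $n$ unknown distributions, called arms, in order to answer a question about their means. The arms often come in a known order. For instance, they may be drugs sorted by price, each with an unknown success rate. We could ask for the most effective drug, for the drugs that beat all cheaper ones (the *skyline*), or for two effective drugs with no ineffective drug priced between them.

Each of these questions can be answered by estimating every mean, at a cost of $\log n$ samples per arm. Even-Dar, Mannor and Mansour [EMM06] removed this factor for the best arm. Cheu, Sundaram and Ullman [CSU17] replaced it by $\log(1/\varepsilon)$ for the skyline, and suggested looking for optimal bounds for other variants.

We treat a whole class of variants at once. A proposed skyline can be checked in one pass over the rounded means, with memory independent of $n$, and we consider all problems with this property. We show that the full union bound is needed for only one reason: the answer depends on a modular count, or more generally a group product, over a long stretch of arms. For every other problem in the class, the overhead can be reduced exponentially.

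### 1.1 Model and Results

The arms $A[1],\dots,A[n]$ are distributions on $[0,1]$ with unknown means $\mu[i]$, and may be sampled adaptively. Fix an accuracy $\varepsilon$ such that $1/\varepsilon$ is an integer. Our alphabet is the grid $\Gamma=\{\varepsilon/2,3\varepsilon/2,\dots,1-\varepsilon/2\}$. A word $y\in\Gamma^n$ is a *rounding* of the means if $|y_i-\mu[i]|<\varepsilon$ for all $i$. Thus a mean between two grid points may be rounded either way. A *marking* of a word attaches labels from a fixed finite set to some of its positions.

**Definition 1 (Finite-state problem).** A *finite-state problem* consists of an integer $k\ge1$ and a deterministic finite automaton, the *verifier*, that reads marked words. An *answer* is a marking of at most $k$ positions. It is *acceptable for $y$* if the verifier accepts $y$ with these marks. Every nonempty word must have an acceptable answer. An algorithm *solves the problem with error $\delta$* if, for all arms, with probability at least $1-\delta$ it returns an answer that is acceptable for some rounding of the means.

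A yes/no answer can be written as a label on the first arm. Best-arm and top-$k$ identification are finite-state problems. So is skyline identification: the strict left-to-right records of a rounding form a $2\varepsilon$-skyline in the sense of [CSU17], and there are at most $1/\varepsilon$ of them.

Throughout, $n\ge3$ and $\delta\le1/2$, and sample bounds refer to the worst case. Hidden constants may depend on the problem, and hence on $\varepsilon$, unless we say otherwise. The naïve algorithm finds a complete rounding with $O(n\log(n/\delta))$ samples. Our main result says that it is either optimal or far from optimal.

**Theorem 2.** *For every finite-state problem, exactly one of the following holds, and it is decidable which.*

*(a) For every $\delta$, the problem can be solved with error $\delta$ using $O\big(n\log\frac{\log n}{\delta}\big)$ samples.*

*(b) For some $\delta_0>0$, solving it with error $\delta_0$ requires $\Omega(n\log n)$ samples, for all $n$ in an infinite arithmetic progression.*

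Many problems need no overhead at all. An automaton is *counter-free* if any word that maps a set of states onto itself fixes every state in that set. Counter-free automata recognize exactly the properties of words that can be written in first-order logic, using the order of the positions and the letters at them [Sch65, MP71]. All the examples above are of this kind.

**Theorem 3.** *A problem with a counter-free verifier that has $d$ states can be solved with error $\delta$ using*
$$O\Big(\frac{n}{\varepsilon^2}\Big(d^2+\log\frac{k}{\delta}\Big)\Big)$$
*samples. The hidden constant is absolute.*

When answers are unique, the gap extends all the way down.

**Theorem 4.** *Suppose that every word has exactly one acceptable answer. Then either $O(n\log\frac1\delta)$ samples suffice for every $\delta$, or case (b) holds with $\delta_0=1/3$.*

Uniqueness is needed here, and the $\log\log n$ in Theorem 2 is best possible.

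**Theorem 5.** *For every $j\ge1$ there is a finite-state problem whose sample complexity at error $1/3$ is $\Theta(n\log^{(j)}n)$.*

We do not determine the exact rate of every problem in case (a). In particular, we leave open whether the rates in Theorem 5 are the only superlinear ones.

### 1.2 Related Work

The closest work is [CSU17], which proves that the skyline has sample complexity $\Theta(\frac{n}{\varepsilon^2}\log\frac1{\varepsilon\delta})$ for $\varepsilon\ge1/n$. Barman, Krishnamurthy and Rahul [BKR21] extend this to range maxima and vector rewards. Top-$k$ identification goes back to Kalyanakrishnan and Stone [KS10]. Each of these papers designs an algorithm for a particular problem.

For $\varepsilon=1/2$, Bernoulli arms with means in $\Gamma$ are the noisy queries of Feige, Raghavan, Peleg and Upfal [FRPU94], who showed that OR costs $\Theta(n)$ queries and parity costs $\Theta(n\log n)$. Kenyon and King [KK94] give an $O(n\log w)$ bound for functions with a DNF or CNF of width $w$. That does not help with our third example, where both widths are linear. Gu, Li and Xu [GLX25, GLX26] ask for a characterization of noisy query complexity and prove general lower bounds. Our theorems also hold in this model. In particular, Theorem 4 gives a dichotomy for the noisy query complexity of regular languages. The criterion in its proof is the one that characterizes the regular languages in $\mathsf{AC}^0$ [BCST92].

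Regular languages have been classified for quantum queries by Aaronson, Grier and Schaeffer [AGS19], and for property testing by Bathie, Fijalkow and Mascle [BFM25].

We borrow several ideas.

- The strategies of Section 2.3 are a version of the private-coin *certificate games* of Chakraborty et al. [CGL+23]. Our potential argument is related to the noiseless one of Jain et al. [JKK+20].
- Like [AGS19], we treat counter-free automata by an induction in the style of Schützenberger [Sch65].
- Reading random windows at many scales comes from property testing [AKNS01].
- Cutting a word at idempotents is in the spirit of Simon [Sim90]. The sets we call blurs correspond to the first step of Henckell's construction of pointlike sets [Hen88].

## 2 An Improved Algorithm for Finite-State Identification

### 2.1 Overview of the Algorithm

The algorithm keeps a guess $x$ for a rounding $y$. Many letters of $x$ are wrong, and most of them are never corrected. The algorithm repeatedly resamples an arm drawn from a distribution that depends on $x$. We choose this distribution so that, whenever $x$ leads to a wrong answer, we are likely to hit an error that matters for $y$.

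For Theorem 2 we first read a sparse random collection of windows exactly. If some kind of factor occurs more than polylogarithmically often in a region, then a window exposes a copy of it there. We cut the input at suitable exposed factors. All but a few of the resulting pieces then act as elements of a single group. We search for the exceptional pieces, much as a skyline algorithm searches for records, and ignore the group product of the others.

The result is a *sketch*: a partial description of the input, with holes. If every sketch determines an acceptable answer, we are in case (a). If some sketch does not, Section 3 turns it into a hard instance.

### 2.2 Useful Subroutines and Terminology

A mean may have two roundings, and our analysis needs a single target that does not favor arms with many errors. The following subroutine supplies one.

**Lemma 6 (Round).** *Let $\eta\in(0,1]$ and let $H\ge1$ be an integer. There is a procedure* Round *that can be called repeatedly on an arm with mean $\mu$. Each call draws $O(\varepsilon^{-2}\log(2/\eta))$ samples, with an absolute constant, and returns a letter. At some call the procedure declares its letter $y$ final, and from then on it returns $y$. Moreover:*

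1. *The expected number of calls until the declaration is at most $2(H+1)$.*
2. *$\Pr[|y-\mu|\ge\varepsilon]\le4\exp(-H)$.*
3. *If $Z$ is the number of calls that return a letter other than $y$, then $\mathbb E[Z\mid y]\le\eta$.*

*Proof.* The procedure makes independent *attempts*, using batches of $B$ samples. An attempt opens by drawing a batch and proposing the letter $c$ nearest to its mean $\bar X_0$. Each later call draws another batch. Let $\bar X_j$ be the mean of the first $j$ of these later batches, and put
$$r_j=\varepsilon\,(0.9-0.2j^{-1/4}).$$
If $|\bar X_j-c|>r_j$, the attempt is rejected at check $j$, and the same call opens a new attempt. A proposal that passes check $H$ is final. Every call returns the current proposal.

Put $\lambda=B\varepsilon^2/5400$. Rejection at check 1 implies $|\bar X_1-\bar X_0|>\varepsilon/5$. An attempt rejected at check $j\ge2$ has passed check $i=\lfloor j/2\rfloor\ge j/3$, so
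$$|\bar X_j-\bar X_i|>r_j-r_i\ge\varepsilon j^{-1/4}/30.$$
In both cases, Hoeffding's inequality for the two averages bounds the probability of rejection at check $j$ by $4\exp(-\lambda\sqrt j)$. Choose $\lambda\ge1$ of order $\log(2/\eta)$ so that
$$\sum_{j\ge1}4j\exp(-\lambda\sqrt j)\le\eta/2.$$

An attempt is then rejected with probability at most $1/2$, which gives part 1. A final letter with $|c-\mu|\ge\varepsilon$ requires $|\bar X_H-\mu|\ge\varepsilon/10$. This has probability at most $2\exp(-H)$ in each attempt, which gives part 2.

An attempt rejected at check $j$ has its proposal returned $j$ times. So the total number of calls returning rejected proposals has mean at most $2\cdot\eta/2$. This number bounds $Z$. It is independent of the final letter, because the attempts are independent and identically distributed. ∎

We next define sketches. For this purpose we enlarge the verifier so that it rejects words with more than $k$ marks.

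The *action* of a marked word is the map it induces on the verifier's states. The *type* $[w]$ of a word $w\in\Gamma^*$ consists of the action of $w$ with no marks, together with the set of actions of all marked versions of $w$. The type of a concatenation depends only on the types of its parts, so types form a finite monoid.

Sets of types also form a finite monoid, and every element of a finite monoid has an idempotent power. Hence there is an $s\ge1$ such that
$$S=\{[w]:w\in\Gamma^s\}\quad\text{satisfies}\quad S\cdot S=S.$$
We call words of length $s$ *blocks*. Every nonempty word made of blocks has the type of some single block.

For an idempotent $e\in S$, the set $eSe$ is a monoid with identity $e$. Let $G_e$ be its group of invertible elements. A *blur* is a set of the form $Y_1\cdots Y_t$, where each $Y_i$ is a singleton in $S$ or a group contained in $S$. Define
$$X_e=\{h\in eSe:\text{ some blur contains both }e\text{ and }h\}.$$
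A product of blurs is a blur, so $X_e$ is closed under multiplication. Also, $X_e$ lies in a single blur: take the product of one witnessing blur for each of its elements.

**Definition 7 (Sketch).** A *sketch* is an expression
$$v_0\,\square_{e_1}\,v_1\cdots\square_{e_r}\,v_r\qquad(r\ge0),$$
where the $v_i$ are words and the $e_i\in S$ are idempotents with $[v_{i-1}]e_i=[v_{i-1}]$ and $e_i[v_i]=[v_i]$. A *completion* fills each hole $\square_{e_i}$ with a word whose type is in $X_{e_i}$. The sketch is *solvable* if one marking of the letters of $v_0,\dots,v_r$ is acceptable for all its completions. The empty sketch counts as solvable.

We will show that case (a) holds exactly when every sketch is solvable.

### 2.3 The Algorithm

A *subdistribution* is a nonnegative vector with sum at most 1. If vectors $p$ and $q$ are attached to words $x$ and $y$, we write
$$\langle p,q\rangle=\sum_{i:\,x_i\ne y_i}p(i)\,q(i).$$

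**Definition 8 (Strategy).** Fix a set $W\subseteq[n]$ and the letters on $W$, and consider only words with these letters. A *strategy* assigns to every word $x$ an answer $\operatorname{ans}(x)$ and a subdistribution $p_x$ on $[n]$. It *handles $y$ at cost $K$* if there is a subdistribution $q_y$ such that $\langle p_x,q_y\rangle\ge1/K$ whenever $\operatorname{ans}(x)$ is not acceptable for $y$.

> **Algorithm 1**
>
> **Input:** the arms, an error $\delta$, a cost $K\ge n$, a set $W$ chosen independently of the samples, and a strategy for each choice of letters on $W$.
>
> 1. Use Round with $\eta=\delta n/(4K)$ and $H=\lceil\ln(16n/\delta)\rceil$.
> 2. Call Round on each arm of $W$ until its letter is final. Abort if this needs more than $n$ calls in total. Select the strategy for these letters.
> 3. Call Round once on every other arm. Let $x$ be the word of most recent letters.
> 4. Choose $\tau$ uniformly from $\{0,\dots,n-1\}$. Repeat $\tau$ times: draw $i$ from $p_x$, call Round on $A[i]$, and update $x_i$. With the probability missing from $p_x$, do nothing.
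> 5. Return $\operatorname{ans}(x)$.

### 2.4 Analysis

Imagine that the whole sequence of outputs of Round is generated in advance for every arm. The final letters form a word $y$ that is independent of $W$. We state three claims, deduce the upper bounds from them, and then prove the claims.

**Claim 9.** *Algorithm 1 draws $O(\frac n{\varepsilon^2}\log\frac K{n\delta})$ samples, with an absolute constant. Its error is at most*
$$\delta/2+\Pr[\text{abort}]+\Pr[\text{the strategy for }y|_W\text{ does not handle }y\text{ at cost }K].$$

**Claim 10.** *Suppose that the verifier has $d$ states and is counter-free on unmarked words. Then some strategy with $W=\emptyset$ handles every word at cost $2^{O(d^2)}kn$.*

**Claim 11.** *Suppose that every sketch is solvable, $n$ is large, and $\delta\ge n^{-1/2}$. There are strategies and a random set $W$, with $\mathbb E|W|=O(1+\delta n/\log^2n)$, such that each fixed word is handled at cost $n(\log n/\delta)^{O(1)}$ with probability at least $1-\delta/4$.*

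Claims 9 and 10 prove Theorem 3.

Now suppose that every sketch is solvable. If $n$ is bounded or $\delta<n^{-1/2}$, the naïve algorithm meets the bound in Theorem 2(a). Otherwise we use Claim 11. Step 2 needs $O(\log n+\delta n/\log n)\le\delta n/4$ calls in expectation, so it aborts with probability at most $\delta/4$. Claim 9 then gives Theorem 2(a).

The following simple strategy will also be useful.

**Example 12 (Short lists).** Suppose that a left-to-right scan selects positions, and that whether it selects $i$ depends only on $x_i$ and the letters selected earlier. We want the first $t$ selected positions and their letters. Let $p_x=q_x$ put mass $1/(2n)$ everywhere, and an additional $1/(2t)$ on each listed position.

If the lists of $x$ and $y$ differ, then the first position where they differ has $x_i\ne y_i$ and lies in one of the lists. So the cost is $4tn$, and $O(\frac n{\varepsilon^2}\log\frac t\delta)$ samples suffice. Selecting strict records, with $t=1/\varepsilon$, recovers the upper bound of [CSU17].

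#### 2.4.1 Correctness and Efficiency of Algorithm 1 (Claim 9)

There are at most $3n$ calls to Round, which gives the sample bound. By Lemma 6, $y$ fails to be a rounding with probability at most $4n\exp(-H)\le\delta/4$.

Ignore the abort rule, and let Step 4 run for $n$ rounds. Condition on $W$ and all the output sequences. Suppose that $y$ is handled, and choose $q_y$ as a function of $(W,y)$. Let $R_i$ count the letters different from $y_i$ in the sequence of arm $i$, from its current entry onward. Define
$$\Psi=\sum_i q_y(i)R_i.$$
A call to arm $i$ lowers $\Psi$ by $q_y(i)$ if $x_i\neq y_i$, and otherwise leaves it unchanged. So the expected decrease in one round is exactly $\langle p_x,q_y\rangle$. This is at least $1/K$ whenever $\operatorname{ans}(x)$ is unacceptable.

Since $\Psi\ge0$, the expected number of rounds that begin with an unacceptable answer is at most $K\sum_iq_y(i)Z_i$, where $Z_i$ is the count $Z$ of Lemma 6 for arm $i$. The arms are independent, so $\mathbb E[Z_i\mid W,y]\le\eta$. Hence the probability that $y$ is handled and a uniformly chosen round begins with an unacceptable answer is at most $K\eta/n=\delta/4$. ∎

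#### 2.4.2 A Strategy for Counter-Free Verifiers (Claim 10)

In the next lemma, words are written on intervals of integers. The important point is that $u_y$ does not depend on the interval $I$.

**Lemma 13.** *Fix a counter-free automaton with $d$ states, over any alphabet. There is a $\Lambda=2^{O(d^2)}$ with the following property. To every word $x$ on an interval $I$ we can assign a subdistribution $\alpha_x$ on $I$, and a vector $u_x\ge1$ on $I$ with sum at most $\Lambda|I|$, so that*
$$\langle\alpha_x,u_y\rangle\ge1$$
*whenever $y$ is written on an interval containing $I$ and the actions of $x$ and $y|_I$ differ.*

*Proof of Claim 10.* Let $\operatorname{ans}(x)$ be any answer acceptable for $x$. It divides $[n]$ into at most $k$ marked positions and at most $k+1$ unmarked intervals. Let $p_x$ be the sum of the point masses at the marked positions and the vectors $\alpha_{x|_I}$ of the unmarked intervals, divided by $2k+1$. Let $q_y=u_y/(\Lambda n)$.

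If the answer is unacceptable for $y$, then a marked letter differs or an unmarked interval acts differently. In either case $\langle p_x,q_y\rangle\ge1/((2k+1)\Lambda n)$. ∎

*Proof of Lemma 13.* The *rank* of a word is the size of the image of its action. A factor has rank at least that of the whole word. By downward induction on $r$, we construct vectors that work whenever at least one of $x$ and $y|_I$ has rank greater than $r$. For $r=d$, take $\alpha=0$, $u=1$ and $\Lambda=1$. Suppose now that we have vectors for some $r\ge1$.

**Easy words.** Call $w$ *easy* if it has at most two letters, or if its interior $w^\circ$, obtained by deleting both end letters, has rank greater than $r$. For a nonempty easy word, let $\tilde\alpha_w$ be the average of $\alpha_{w^\circ}$ and the point masses at the two ends. Vectors of empty words are zero.

If $w$ is easy, and a word $z$ acts differently on the interval of $w$, then
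$$\langle\tilde\alpha_w,u_z\rangle\ge1/3.\tag{1}$$
Indeed, either an end letter differs, or the interiors act differently and the induction hypothesis applies.

A shortest prefix or suffix of rank at most $r$ is easy. So is any inclusion-minimal factor of rank less than $r$. To see this, write the factor as $aw^\circ b$, where $aw^\circ$ and $w^\circ b$ have rank at least $r$. If $w^\circ$ had rank $r$, then $aw^\circ$ and $w^\circ$ would have the same image. So would $aw^\circ b$ and $w^\circ b$, a contradiction.

**Checklists.** We give each word $x$ on $I$ of rank at most $r$ a *checklist* of at most $2^d$ easy factors. It has the following property: if $z$ is a word on $I$ of rank exactly $r$ that acts differently from $x$, then $z$ acts differently on some listed factor. If $x$ has rank less than $r$, one minimal factor of rank less than $r$ suffices.

Suppose that $x$ has rank $r$, and let its shortest prefix of rank $r$ end at $i_0$. For $i\ge i_0$, let $Q_i$ be the image of the prefix ending at $i$. Call two sets of states equivalent if each is mapped onto the other by some word. The sequence $Q_i$ never returns to a class it has left. So it splits into at most $\binom dr\le2^{d-1}$ runs of equivalent sets.

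The checklist contains the prefix ending at $i_0$. For each run, ending at $j$ say, it also contains the shortest factor of rank $r$ that ends at $j$, and the letter at $j+1$ if there is one.

Suppose that $z$ has rank $r$ and acts like $x$ on all listed factors. Consider a run from $i$ to $j$, and assume that the two prefixes ending at $i$ act alike. The listed factor ending at $j$ has image $Q_j$. The prefix of $z$ ending at $j$ has rank at least $r$, so its image is also $Q_j$. Therefore both $x|_{(i,j]}$ and $z|_{(i,j]}$ map $Q_i$ bijectively onto $Q_j$.

Some word maps $Q_j$ back onto $Q_i$. By counter-freeness, both bijections are the inverse of that map. So the prefixes ending at $j$ act alike, and so do those ending at $j+1$. By induction over the runs, $x$ and $z$ act alike. This proves the checklist property. Words of rank greater than $r$ get an empty checklist.

**Weights for drops in rank.** For a word $y$, let $I_t=[a_t,b_t]$, for $t=1,\dots,g$, be its minimal intervals of rank less than $r$. None contains another, so we may order them with both endpoints increasing. Let $a_0$ and $b_{g+1}$ be the positions just before and just after $y$. Let $\omega_t$ be the number of integers strictly between $a_{t-1}$ and $b_{t+1}$.

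Each position $i$ lies in at most $d$ of the intervals. Indeed, if $i\in I_t\cap I_{t'}$ with $t<t'$, then the image of $y|_{[a_t,i]}$ is contained in that of $y|_{[a_{t'},i]}$. The containment is strict, since otherwise $[a_{t'},b_t]$ would have rank less than $r$. Splitting $\omega_t$ at $a_t$ and $b_t$ and telescoping now gives
$$\sum_t\omega_t\le(d+2)|y|.\tag{2}$$
If an interval $I$ contains exactly $I_t,\dots,I_{t'}$, then it lies strictly between $a_{t-1}$ and $b_{t'+1}$. Hence
$$\sum_{t:\,I_t\subseteq I}\omega_t\ge|I|\quad\text{whenever }y|_I\text{ has rank less than }r.\tag{3}$$

**The new vectors.** Define
$$\alpha'_x=\frac13\Big(\alpha_x+2^{-d}\sum_{w\text{ in the checklist}}\tilde\alpha_w+\frac{u_x}{\Lambda|I|}\Big),\qquad u'_y=9\cdot2^du_y+9\Lambda\sum_t\omega_t\,\tilde\alpha_{y|_{I_t}}.$$
By (2), we may take $\Lambda'=9(2^d+d+2)\Lambda$. Suppose that $x$ and $y|_I$ act differently and that one of them has rank at least $r$. There are three cases.

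- One of the ranks exceeds $r$. The first terms of the two vectors give $\langle\alpha'_x,u'_y\rangle\ge1$ by induction.
- The rank of $y|_I$ is $r$, and that of $x$ is at most $r$. The checklist property and (1) give $\langle\alpha'_x,u'_y\rangle\ge\frac13\cdot2^{-d}\cdot9\cdot2^d\cdot\frac13=1$.
- The rank of $x$ is $r$, and that of $y|_I$ is smaller. Then $x$ and $y$ act differently on every $I_t\subseteq I$. Applying (1) to the easy words $y|_{I_t}$, and then (3), gives
$$\langle\alpha'_x,u'_y\rangle\ge\frac{1}{3\Lambda|I|}\cdot9\Lambda\sum_{t:\,I_t\subseteq I}\frac{\omega_t}3\ge1.$$

After $d$ steps we reach $r=0$, with $\Lambda=2^{O(d^2)}$. ∎

#### 2.4.3 A Strategy That Finds a Sketch (Claim 11)

Divide the arms into $b=\lfloor n/s\rfloor$ blocks and a tail of fewer than $s$ arms. In this section, intervals consist of whole blocks.

For an idempotent $e$, an *$e$-square* is an interval of $y$ split into two nonempty parts, each of type $e$. We call the splitting point its *center*. There is a constant $R$ such that every sequence of $R$ elements of $S$ has two adjacent nonempty segments with the same idempotent product. This follows from Ramsey's theorem: color each pair of cut points by the product between them, and take a monochromatic triangle.

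**The set $W$.** The *windows* of scale $j$, for $0\le j\le\lceil\log_2b\rceil$, are the intervals $(a2^j,(a+2)2^j]\cap[b]$ for integers $a\ge0$. Select each window independently with probability $\rho=\delta/\log^3n$. Let $W$ consist of the tail and the selected windows. Each block lies in $O(\log n)$ windows, which gives the stated bound on $\mathbb E|W|$. An interval is *exposed* if it lies in $W$.

Put $T=\lceil\log^5n/\delta\rceil$. Call $y$ *typical* if, for every idempotent $e$, every interval that contains $T$ disjoint $e$-squares also contains an exposed $e$-square.

An interval whose length is in $(2^{j-1},2^j]$ lies in a window of scale $j$, and such a window contains at most three disjoint intervals with lengths in that range. So for any $T$ disjoint squares there are at least $T/3$ windows, each of which would expose one of them. A fixed word therefore fails to be typical with probability at most
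$$n^2|S|\exp(-\rho T/3)\le\delta/4.$$
It remains to handle typical words.

**A tree of intervals.** Idempotents are partially ordered by setting $f\le e$ when $f=efe$. For an interval $I$, let $V(I)$ be the set of idempotents $e$ such that $I$ contains an exposed $e$-square. We build a tree whose root is $[b]$.

If $V(I)$ is empty, then $I$ is a leaf. Otherwise choose a minimal $e\in V(I)$ and a maximal family of disjoint exposed $e$-squares in $I$. This gives
$$I=J_0\,C_1\,J_1\cdots C_N\,J_N,$$
where the $C_i$ are the squares. The *gaps* $J_i$, which may be empty, are the children of $I$.

Since $V(J_i)\subseteq V(I)\setminus\{e\}$, the tree has height at most $|S|$. It depends only on $W$ and the letters on $W$, so the algorithm knows it.

For $1\le i<N$, the *piece* $D_i$ runs from the center of $C_i$ to the center of $C_{i+1}$. Its type is $e\,[y|_{J_i}]\,e$. Call the piece *exceptional* if this type is not in $G_e$.

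**Lemma 14.** *Let $y$ be typical, and put $T'=RT|S|$. Every leaf has fewer than $T'$ blocks, and every internal node has fewer than $T'$ exceptional pieces.*

*Proof.* Any $R$ consecutive blocks contain a square. So $T'$ blocks contain $T$ disjoint squares with the same idempotent, and hence an exposed square. This is impossible in a leaf.

Suppose that an internal node $I$ has $T'$ exceptional pieces. Group consecutive pieces into $T'$ adjacent segments, each containing an exceptional piece. In a finite monoid, a product with a noninvertible factor is noninvertible. So any $R$ consecutive segments contain an $f$-square for some noninvertible idempotent $f\in eSe$, and such an $f$ satisfies $f<e$.

We obtain $T$ disjoint $f$-squares for a single $f<e$. Typicality gives $f\in V(I)$, which contradicts the minimality of $e$. ∎

**The sketch of a word.** Let $x$ be any word that agrees with $y$ on $W$. For each node $I$ we define a sketch $\operatorname{sk}_x(I)$, in which we also record the positions of the holes. At a leaf it is just $x|_I$.

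At an internal node, let $Y_i$ be the set of types of the completions of $\operatorname{sk}_x(J_i)$. *Flag* the gaps $J_0$ and $J_N$, and every other gap with
$$eY_ie\cap G_e=\emptyset.$$
Starting from $x|_I$, replace each flagged gap by its sketch. Replace each maximal run of pieces whose gaps are unflagged by a hole $\square_e$.

Each new hole has one part of an $e$-square immediately before it and one part of another immediately after it. These parts are kept, so the conditions of Definition 7 hold.

**Lemma 15.** *The word $x|_I$ is a completion of $\operatorname{sk}_x(I)$.*

*Proof.* By induction, $[x|_{J_i}]\in Y_i$ for every gap. Consider an unflagged gap. The set $eY_ie$ is a product of singletons and sets $X_f$, so it lies in a blur $Y$. This blur contains both the type $h$ of $x|_{D_i}$ and some $g\in G_e$.

The blur $G_eY$ then contains $eh=h$ and $g^{-1}g=e$. Thus $h\in X_e$. Since $X_e$ is closed under multiplication, the content of each new hole has its type in $X_e$. ∎

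Let $\operatorname{ans}(x)$ be a marking that solves the sketch consisting of $\operatorname{sk}_x([b])$ followed by the tail. By Lemma 15, this answer is acceptable for $y$ whenever $x$ and $y$ have the same sketch at the root.

**The sampling vectors.** Put $F=T'+2$, and let $|I|$ now count the arms in $I$. At a leaf, let $p_x^I$ be uniform on these arms, or zero if there are none. At an internal node, let
$$p_x^I=\frac12\sum_{i=0}^N\frac{|J_i|}{|I|}\,p_x^{J_i}+\frac1{2F}\sum_{J_i\text{ among the first }F\text{ flagged gaps}}p_x^{J_i}.$$
These are subdistributions. We use the root vectors for both $p_x$ and $q_y$.

**Lemma 16.** *Let $y$ be typical, and let $I$ have height at most $h$. If $\operatorname{sk}_x(I)\ne\operatorname{sk}_y(I)$, then*
$$\langle p_x^I,p_y^I\rangle\ge\frac1{sF(4F)^h\,|I|}.$$

*Proof.* At a leaf, some letter differs, so the left side is at least $1/|I|^2$. Lemma 14 gives $|I|\le sF$.

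Consider an internal node. By Lemma 15, every gap flagged for $y$, other than $J_0$ and $J_N$, belongs to an exceptional piece. So $y$ has fewer than $F$ flagged gaps.

The sketch of a gap determines its flag. Since the sketches of $I$ differ, some gap has different sketches for $x$ and $y$ and is flagged for at least one of them. Let $J_i$ be the first such gap. All earlier flags agree, so $J_i$ is among the first $F$ flagged gaps of one of the two words.

That word gives $J_i$ a coefficient of at least $1/(2F)$, and the other gives it at least $|J_i|/(2|I|)$. Hence
$$\langle p_x^I,p_y^I\rangle\ge\frac{|J_i|}{4F|I|}\,\langle p_x^{J_i},p_y^{J_i}\rangle,$$
and the lemma follows by induction. ∎

Every typical word is therefore handled at cost $sF(4F)^{|S|}n=n(\log n/\delta)^{O(1)}$. This proves Claim 11. ∎

## 3 Sample Complexity Lower Bounds for Finite-State Identification

All arms in our hard instances are Bernoulli with means in $\Gamma$. We identify such an instance with its only rounding. The *advantage* of an algorithm on two distributions over instances is the absolute difference between its acceptance probabilities.

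We begin by showing that group products are hard to learn. This extends the parity lower bound of [FRPU94]. Like the direct-product argument of [CSU17], the proof uses the fact that independent parts of an instance stay independent given the samples.

Let $G$ be a finite group with identity $1$, and represent each $g\in G$ by a word $w_g\in\Gamma^s$. Form an instance with $N$ *cells*, each having $\ell$ slots of length $s$. Independently for each cell $i$, choose a uniform $g_i\in G$ and a uniform slot. Put $w_{g_i}$ in that slot and $w_1$ in the others. Let $\nu_g$ be this distribution conditioned on $g_1\cdots g_N=g$.

**Lemma 17.** *There is a $c>0$, depending only on $G$ and $\varepsilon$, such that for all large $N$ and all $\ell$, an algorithm that draws at most $cN\ell\log N$ samples has advantage at most $\exp(-c\sqrt N)$ on any two of the distributions $\nu_g$.*

*Proof.* Put $t=\log N/(2\log(2/\varepsilon))$, and allow $N\ell t/(16|G|)$ samples. Run the algorithm on the unconditioned distribution. The likelihood of its view factors over the cells. So, given the view, the $g_i$ are independent, with distributions that we denote by $\pi_i$.

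All but $N/(8|G|)$ cells receive at most $\ell t/2$ samples. In such a cell, at least half of the slots receive at most $t$ samples. The likelihood ratio of one sample between any two letters is at least $\varepsilon/2$. Averaging over the choice of slot gives
$$\pi_i(g)\ge\tfrac12(\varepsilon/2)^t\,\pi_i(1)=\frac{\pi_i(1)}{2\sqrt N}\qquad\text{for all }g\in G.\tag{4}$$

There are only $|G|^N$ tuples. So with probability at least $1-2^{-N}$, the true tuple has posterior probability greater than $(2|G|)^{-N}$. In that event, at most $N/(8|G|)$ cells have $\pi_i(g_i)<\kappa$, where $\kappa=(2|G|)^{-8|G|}$. Also, with probability $1-\exp(-\Omega(N))$, at least $N/(2|G|)$ cells have $g_i=1$.

When both events hold, (4) shows that at least $N/(4|G|)$ cells have $\pi_i(g)\ge\kappa/(2\sqrt N)$ for all $g$. Each of these distributions is a mixture with a uniform component of weight at least $\kappa/(2\sqrt N)$. A product of independent group elements is uniform as soon as one factor is. So the expected total variation distance between the posterior of $g_1\cdots g_N$ and the uniform distribution is $\exp(-\Omega(\sqrt N))$.

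The product is uniform a priori. This expected distance therefore equals the average, over $g$, of the distance between the view under $\nu_g$ and the unconditioned view. The triangle inequality finishes the proof. ∎

### 3.1 Unsolvable Sketches (Theorem 2)

Suppose that $v_0\,\square_{e_1}\cdots\square_{e_r}\,v_r$ is not solvable. Then $r\ge1$, since every nonempty word has an acceptable answer. We show that case (b) holds.

**Filling one hole.** Fix $e$ and a blur $Y_1\cdots Y_t$ containing $X_e$. By appending the trivial group $\{e\}$, we may assume that some factor is a group. Given a large $b$, allot one block to each factor that is not a group. Divide the rest of the $b$ blocks as evenly as possible among the groups.

For $h\in X_e$, write $h=h_1\cdots h_t$ with $h_i\in Y_i$. Fill the part of each group independently from the distribution $\nu_{h_i}$ of Lemma 17, with $\ell=1$ and with $w_g$ a block of type $g$. Fill each remaining part with a fixed block of the right type.

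This gives distributions $\mathcal D_{e,h}$, for $h\in X_e$, on words of $b$ blocks and type $h$. Change one part at a time and apply Lemma 17. For some $c'>0$, an algorithm with $c'b\log b$ samples has advantage $o(1)$ on any two of these distributions.

**The instance.** Replace each hole $\square_{e_i}$ by $k+1$ *regions* of $b$ blocks. In the *base distribution*, all regions are independent, and those of hole $i$ are drawn from $\mathcal D_{e_i,e_i}$.

Let $\sigma$ choose one region in each hole, and let $\mathbf h=(h_1,\dots,h_r)$ with $h_i\in X_{e_i}$. The *variant* $(\sigma,\mathbf h)$ draws the chosen region of hole $i$ from $\mathcal D_{e_i,h_i}$ instead. The number $C$ of variants does not depend on $b$.

Let $E_{\sigma,\mathbf h}$ be the event that the algorithm marks nothing in the chosen regions, and that its answer would be rejected if those regions had types $h_1,\dots,h_r$. This event depends only on the answer and the letters outside the chosen regions. Under the variant $(\sigma,\mathbf h)$, it implies an error.

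Under the base distribution, at least one of these events always occurs. There are at most $k$ marks, so some $\sigma$ chooses only unmarked regions. By Definition 7, the words before, between and after these regions have types $[v_0],\dots,[v_r]$. With the algorithm's marks, they therefore act like some marked versions of $v_0,\dots,v_r$. The sketch is unsolvable, so that marking is rejected for some $\mathbf h$.

Hence some $E_{\sigma,\mathbf h}$ has base probability at least $1/C$. Switch its chosen regions to the variant one at a time. A distinguisher for one region can generate all the others itself, and so can evaluate the event. If the algorithm draws at most $c'b\log b$ samples, each switch changes the probability by $o(1)$. The algorithm then errs with probability at least $1/C-o(1)$ on the variant.

The number of arms is $n=r(k+1)sb+\sum_i|v_i|$. So case (b) holds with $\delta_0=1/(2C)$.

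**Deciding which case holds.** Associate with a sketch the following family: for each marking of its letters, include the set of actions of the marked completions. This family determines whether the sketch is solvable. There are finitely many possible families, and the family of a concatenation is determined by those of its parts.

The family depends on the words $v_i$ only through their types. We may therefore insert a fixed block $w_e$ of type $e$ on both sides of every hole $\square_e$. It follows that the families of all nonempty sketches are generated by those of single letters and of the sketches $w_e\,\square_e\,w_e$. We can enumerate this finite semigroup and test each element.

Cases (a) and (b) exclude each other, so Theorem 2 is proved. ∎

### 3.2 Unique Answers (Theorem 4)

Take the minimal automaton that accepts exactly the words marked with acceptable answers. As in Section 2.2, choose $s$ so that the set $S'$ of actions of unmarked blocks satisfies $S'S'=S'$.

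Suppose that the automaton is counter-free over the alphabet of unmarked blocks. Apply the proof of Claim 10 with blocks as letters. Treat the tail as one more marked block, and give it weight 1 in $u_y$. Spreading the mass of each block evenly over its arms loses a factor of at most $s^2$. The cost is $O(n)$, so Claim 9 gives $O(n\log\frac1\delta)$ samples.

Otherwise some $h\in S'$ permutes a set of states nontrivially. Let $e$ be its idempotent power and let $g=eh$. Then $e\ne g$, and both lie in a cyclic group contained in $S'$. By minimality, there are marked words $u$ and $v$ such that, for unmarked $w$, the word $uwv$ is accepted for exactly one of the two actions $e$ and $g$ of $w$.

Draw $w$ from $\nu_e$ or $\nu_g$, with $\ell=1$, and surround it with the letters of $u$ and $v$. The marks of $u$ and $v$ form the only correct answer in one case, and a wrong answer in the other. An algorithm with error $1/3$ thus has advantage at least $1/3$. By Lemma 17, it draws $\Omega(n\log n)$ samples. ∎

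### 3.3 The Iterated Logarithms (Theorem 5)

We use letters $0$ and $c_i,\#_i$ for $1\le i\le j$. Place them at pairwise nonadjacent points of a sufficiently fine grid.

The only *$0$-word* is the empty word, which has both parities. For $i\ge1$, an *$i$-word of parity $\pi$* is a concatenation of one or more *units* $w\,z\,\#_i$, where:

- each $w$ is an $(i-1)$-word of parity $\pi$;
- each $z$ consists of zeros and at most one $c_i$;
- the total number of letters $c_i$ is congruent to $\pi$ modulo 2.

The problem is to report the parity of a $j$-word. On all other words, both answers are acceptable. This is a finite-state problem.

**Upper bound.** If some mean has two roundings, then one of them is an unused letter, and every answer is correct. So assume that the rounding is unique and is a $j$-word.

We run stages $i=j,j-1,\dots,1$. Stage $i$ works on an interval that consists of an $i$-word followed only by zeros and letters of higher index. Stage $j$ works on the whole input.

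Let $t_i=\lceil\log^{(i-1)}n\rceil$, where $\log^{(0)}n=n$. Use Example 12, with error $1/(3j)$, to list the first $2t_i$ occurrences of $c_i$ or $\#_i$. If there are fewer than $2t_i$, count the letters $c_i$ and stop. This always happens if stage 1 is reached. Otherwise the list delimits at least $t_i$ units, and we pass the shortest of them to the next stage.

Stage $i$ draws $O(\log^{(i)}n)$ samples per arm of its interval. For $i<j$, that interval has at most $n/t_{i+1}\le n/\log^{(i)}n$ arms. The total is $O(n\log^{(j)}n)$.

**Lower bound.** We prove the following by induction on $i$. There is a $\gamma_i>0$ such that, for all large $n$, there are distributions on $i$-words of length $n$, one for each parity, on which $\gamma_in\log^{(i)}n$ samples give advantage at most $1/\log^{(i)}n$. In each construction we pad the last string $z$ with zeros to reach length $n$.

For $i=1$, use Lemma 17 with the group of order two, represented by the letters $0$ and $c_1$. Take $\ell=1$ and $N=\lfloor n/2\rfloor$, and put $\#_1$ after each cell.

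For $i\ge2$, set
$$L=\log^{(i-1)}n,\qquad N=\lfloor\sqrt L\rfloor,\qquad\ell=\lfloor n/(3N)\rfloor.$$
Use $N$ units. Their strings $z$ are the $N$ cells of Lemma 17, with $\ell$ slots and letters $0$ and $c_i$, conditioned on parity $\pi$. Their words $w$ are drawn independently from the distribution for $i-1$, with length $\ell$ and parity $\pi$.

We pass from parity 0 to parity 1 in $N+1$ steps.

- First switch all the strings $z$ together. By Lemma 17, a small enough constant times $n\log L$ samples give advantage $\exp(-\Omega(L^{1/4}))$.
- Then switch the words $w$ one at a time. For large $n$ we have $\log^{(i-1)}\ell\ge L/2$. So each switch gives advantage at most $2/L$, even with $\gamma_{i-1}\ell L/2=\Omega(n\sqrt L)$ samples.

For a small enough $\gamma_i$, the total advantage of $\gamma_in\log L$ samples is thus $O(L^{-1/2})\le1/\log L$. This completes the induction.

An algorithm with error $1/3$ has advantage at least $1/3$ on the two distributions for $i=j$. It therefore draws $\Omega(n\log^{(j)}n)$ samples. ∎
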